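\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.3in},centering]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{Gaussian Limits in Logarithmic Density for the Frequency Spectrum\\ of Dense Gibbs Partitions with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Gibbs partition of $\{1,\ldots,n\}$ conditioned to have $k=n/\lambda+O(1)$ blocks, $\lambda>1$. The block weights allow singletons, are aperiodic with infinite support, and have a positive radius of convergence. No regularity is imposed on them. If the limiting block size has infinite variance, then along a set of $n$ of logarithmic density one the block sizes can be made i.i.d.\ by altering $o(\sqrt k)$ of them. Along this set the entire frequency spectrum, centered at its mean, satisfies a functional central limit theorem. If the variance is finite, the number of alterations is $O(\sqrt k)$ in logarithmic mean square. In answer to a question of Janson, we deduce that for every aperiodic critical or subcritical offspring law with infinite variance, the outdegree and fringe subtree counts of the conditioned Galton--Watson tree are asymptotically normal along a set of sizes of logarithmic density one. Examples show that natural density cannot replace logarithmic density, and that a subcritical law with finite variance may give no normal limit along any subsequence.
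\end{abstract}

\noindent{\bf Keywords:} Gibbs partitions; frequency spectrum; equivalence of ensembles; condensation; conditioned Galton--Watson trees; logarithmic density.

\section{Introduction}\label{intro}

Let $M_{jn}$ count the blocks of size $j$ in a random partition of $\{1,\ldots,n\}$. The vector $\bfM_n=(M_{1n},\ldots,M_{nn})$ is the \emph{frequency spectrum}, and $K_n=\sum_jM_{jn}$ is the number of blocks. The partition is of Gibbs type \cite{Pitman} if
\begin{equation}\label{gibbs}
\PP(\bfM_n=\mathbf m,\,K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!}
\qquad\text{whenever }\sum_jm_j=k,\ \sum_jjm_j=n,
\end{equation}
for weights $q_j\ge0$. Given $K_n=k$, the block sizes $X_1,\ldots,X_k$, listed in random order, have the law
\begin{equation}\label{cond}
\PP_{n,k}(X_1=j_1,\ldots,X_k=j_k)\ \propto\ q_{j_1}\cdots q_{j_k}\mathbf 1_{\{j_1+\cdots+j_k=n\}} .
\end{equation}
The same law describes random allocations, stationary zero-range processes and the degrees of simply generated trees \cite{Janson12}.

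Maller and Shemehsavar \cite{MS} propose to find the limiting behaviour of the whole spectrum from \eqref{gibbs} alone. They write its conditional moment generating function as that of an i.i.d.\ sample times a ratio of random walk probabilities. For the Pitman--Yor weights they evaluate the ratio by a local limit theorem. For general weights no such theorem is available, and the conditioning can force a few very large blocks whose number and sizes depend erratically on $n$.

We treat the dense case, in which $k$ is proportional to $n$. Here Janson \cite{Janson12} proved a law of large numbers for arbitrary weights, and asked, in the setting of trees, what the fluctuations are outside the classical finite variance regime. We show that when the limiting block size has infinite variance, the conditioning in \eqref{cond} is invisible on the scale $\sqrt k$, apart from its effect on the mean, for all $n$ outside a set of logarithmic density zero. This holds however irregular the weights are, subject to the standing assumption \eqref{A} below.

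The general results are in Section \ref{gen}. Section \ref{trees} applies them to trees and shows that they are sharp. Proofs occupy Section \ref{proofs} and an Appendix.

\section{Gibbs-Type Partitions}\label{gen}

We assume throughout that
\begin{equation}\label{A}
q_1>0,\quad \{j-1:q_j>0\}\text{ is infinite with g.c.d. }1,\quad
\sum_jq_jz^j<\infty\ \text{ for some }z>0 .
\end{equation}
When all $q_j>0$, as in \cite{MS}, only the last condition is a restriction. It says that \eqref{cond} is the law of i.i.d.\ variables conditioned on their sum.

Fix $\lambda>1$. The function $z\mapsto\sum_j(j-\lambda)q_jz^{j-\lambda}\in(-\infty,\infty]$ is nondecreasing and left continuous. It is negative for small $z>0$ and positive for large $z$. Let $\tau$ be the largest $z$ at which it is at most $0$, and put
\begin{equation}\label{pdef}
p_j=\frac{q_j\tau^j}{\sum_iq_i\tau^i},\qquad \mu=\sum_jjp_j\le\lambda,\qquad
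\sigma^2=\sum_j(j-\mu)^2p_j\in(0,\infty].
\end{equation}
Then $M_{jn}/k\to p_j$ in $\PP_{n,k}$-probability when $n/k\to\lambda$ (\cite{Janson12}, Theorem 11.4). Let $\nu\le\infty$ be the supremum of the means of the laws proportional to $(q_jz^j)_{j\ge1}$. We have $\mu=\min(\lambda,\nu)$. For $\lambda<\nu$ the variance $\sigma^2$ is finite. For $\lambda\ge\nu$ the law $p$ does not depend on $\lambda$, and the excess $(\lambda-\nu)k$ is carried by blocks of unbounded size.

To measure the effect of the conditioning, let $Y_1,\ldots,Y_k$ be i.i.d.\ with the law of $X_1$ under $\PP_{n,k}$, so that $\PP(Y_1=j)=\EE_{n,k}M_{jn}/k$. Define
\begin{equation}\label{Ddef}
D(n,k)=\min\,\EE\,\#\{i\le k:X_i\ne Y_i\},
\end{equation}
the minimum being over all couplings. Thus $\bfM_n$ is within expected $\ell^1$ distance $2D(n,k)$ of a multinomial vector with the same mean. We set $D(n,k)=0$ if \eqref{cond} is undefined, which affects only finitely many terms below. We read $1/\infty$ as $0$.

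\begin{theorem}\label{ray}
Assume \eqref{A}. Let $\lambda>1$, and let $k_n=n/\lambda+O(1)$ be integers. Then, for an absolute constant $C$,
\begin{equation}\label{rayb}
\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,\frac{D(n,k_n)^2}{k_n}\ \le\ \frac{C\lambda^2}{\sigma^2}.
\end{equation}
\end{theorem}

If we average over the number of blocks instead, no value of $n$ need be excluded.

\begin{theorem}\label{fixedn}
Assume \eqref{A}, and let $\nu<\lambda<\infty$. Then, for an absolute constant $C$,
\[
\limsup_{n\to\infty}\sum_{n/\lambda\le k\le n/\nu}\frac1k\,\frac{D(n,k)^2}{k}\ \le\ \frac{C\lambda^5}{\sigma^2}.
\]
\end{theorem}

A set $\mathcal N$ of positive integers has \emph{logarithmic density one} if $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\log N)$.

\begin{corollary}\label{clt}
In Theorem \ref{ray} suppose that $\sigma^2=\infty$. There is a set $\mathcal N$ of logarithmic density one such that, with $k=k_n$, the following hold under $\PP_{n,k}$ as $n\to\infty$ through $\mathcal N$.
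\begin{enumerate}
\item[\rm(i)] $D(n,k)=o(\sqrt k)$.
\item[\rm(ii)] For every uniformly bounded array $(u_{jn})$ with $u_{jn}\to u_j$ for each $j$,
\[
\frac1{\sqrt k}\sum_{j=1}^nu_{jn}\big(M_{jn}-\EE_{n,k}M_{jn}\big)\ \xrightarrow{\rm D}\
N\Big(0,\ \sum_ju_j^2p_j-\Big(\sum_ju_jp_j\Big)^2\Big).
\]
\item[\rm(iii)] With $B^\circ$ a Brownian bridge, and in the supremum norm,
\[
\Big(\frac1{\sqrt k}\sum_{j\ge i}\big(M_{jn}-\EE_{n,k}M_{jn}\big)\Big)_{i\ge1}\ \xrightarrow{\rm D}\
\Big(B^\circ\Big(\sum_{j\ge i}p_j\Big)\Big)_{i\ge1}.
\]
\end{enumerate}
If $\sigma^2=\infty$ in Theorem \ref{fixedn}, there are sets $\mathcal K_n$, containing all but $o(n)$ of the integers in $[n/\lambda,n/\nu]$, such that {\rm(i)--(iii)} hold as $n\to\infty$ for every choice of $k\in\mathcal K_n$.
\end{corollary}

Part (ii) concerns the linear combinations studied in \cite{MS}, and (iii) describes the boundary of the Young diagram. Part (i) is stronger than both. It transfers from i.i.d.\ sequences every limit theorem on the scale $\sqrt k$ for a statistic that changes by a bounded amount when one $X_i$ is changed.

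\section{Conditioned Galton--Watson Trees}\label{trees}

Let $\calT_k$ be a Galton--Watson tree with offspring law $a=(a_j)_{j\ge0}$, conditioned to have $k$ vertices. We call $a$ aperiodic if $\gcd\{j:a_j>0\}=1$. For $A\subset\{0,1,\ldots\}$, let $V_k(A)$ count the vertices whose outdegree is in $A$, and let $V_k=V_k(\{0\})$ be the number of leaves. For a finite plane tree $S$, let $F_k(S)$ count the vertices which, with their descendants, form a copy of $S$. Write $a_S$ for the probability that the unconditioned tree equals $S$.

When $a$ is critical with finite variance, the outdegree and fringe subtree counts are asymptotically normal \cite{Kolchin,Janson16,Thevenin}. Janson (\cite{Janson12}, Section 21.2) asked whether the normality of outdegree counts extends to critical laws with infinite variance, and what happens in the subcritical case.

\begin{corollary}\label{gw}
Let $a$ be aperiodic, with mean at most $1$ and infinite variance. There is a set of sizes $k$ of logarithmic density one along which every finite family of the variables
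\[
k^{-1/2}\big(V_k(A)-\EE V_k(A)\big),\qquad k^{-1/2}\big(F_k(S)-\EE F_k(S)\big)
\]
converges in distribution to a centered Gaussian vector. The limiting variances are $a(A)(1-a(A))$ and $a_S-(2|S|-1)a_S^2$.
\end{corollary}

Neither the notion of density nor the condition on the variance can be improved.

\begin{theorem}\label{sharp}
\begin{enumerate}
\item[\rm(a)] There are an aperiodic critical offspring law with infinite variance, and integers $N_i\to\infty$, such that no centering and norming gives $V_k$ a nondegenerate normal limit along any sequence $k\to\infty$ in $\bigcup_i[N_i,2N_i]$. Hence Corollary \ref{gw} and the first assertion of Corollary \ref{clt} are false for natural density.
\item[\rm(b)] There is an aperiodic subcritical offspring law with finite variance such that no centering and norming gives $V_k$ a nondegenerate normal limit along any sequence $k\to\infty$.
\end{enumerate}
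\end{theorem}

The earlier fluctuation results that we know of beyond the classical regime all assume a regular tail. Th\'evenin \cite{Thevenin} treats outdegree counts for critical laws attracted to a stable law, and \cite{BHJ} treats fringe subtrees for such laws. Armend\'ariz and Loulakis \cite{AL} show, under subexponentiality conditions, that deleting the largest block leaves a sequence close to i.i.d.\ in total variation. Stufler \cite{Stufler} and Baeriswyl and Stufler \cite{BS} describe the phases of Gibbs partitions with regularly varying weights. These results hold at all large sizes. Theorem \ref{sharp}(a) shows that without regularity an exceptional set is unavoidable.

\medskip\noindent{\bf Remarks.} (i) We do not treat $k=o(n)$, which includes the scaling $k=\lfloor xn^\alpha\rfloor$ of \cite{MS}, nor weights with zero radius of convergence. The Pitman--Yor weights themselves have $\nu=\infty$, so in the dense case their variance $\sigma^2$ is finite. Our centering is by the exact mean, and we do not claim that $kp_j$ can replace it.

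(ii) The proof conditions on the blocks larger than a multiple of $\sqrt k$. The other blocks are then nearly i.i.d.\ from a truncated, exponentially tilted law, a device used for first-order results in \cite{GSS}. The tilt is random, and the task is to bound its variance. For Theorem \ref{fixedn} we use a principle familiar in statistical mechanics (see, e.g., \cite{GG}): a variance which is the derivative of a bounded quantity is small on average. Applied to the free energy along a ray $n=\lambda k$, this principle degenerates, because the slope of the free energy can be stationary in the tilt. The main new step is the differential inequality \eqref{key}, which takes its place.

\section{Proofs}\label{proofs}

The letter $C$ denotes absolute constants, and $f\asymp g$ means $g/C\le f\le Cg$. Replacing $q$ by $p$ does not change \eqref{cond}, so $\PP_{n,k}$ is the law of $k$ i.i.d.\ variables with law $p$, given that their sum is $n$.

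\subsection{Truncation and tilting}

Fix $\lambda>1$ and $R\ge1$. Take $J$ so large that $p([1,J])\ge1/2$ and the conditioned law $\bar p=p(\,\cdot\mid[1,J])$ has span $1$. Put
\[
s=\Var(\bar p)/16 .
\]
Since $16s\to\sigma^2$ as $J\to\infty$, it suffices to prove both theorems with $s$ in place of $\sigma^2$. Next take $\eta>0$ with $\eta\le1/s$ and $100\lambda(J+R)\eta\le1$. Finally let $T$ be a power of $4$, and put
\[
L=\varepsilon\sqrt{sT},
\]
where $\varepsilon\in(0,1/10)$ is an absolute constant fixed in Lemma \ref{llt}. All statements in Sections 4.1--4.4 are for $T$ sufficiently large. The threshold for $T$, and the $O$ and $o$ terms, may depend on $q,\lambda,R,J,\eta$.

Define
\[
\Lambda(\beta)=\log\sum_{j\le L}p_je^{\beta j},\qquad
p^\beta_j=p_je^{\beta j-\Lambda(\beta)}\quad(j\le L).
\]
The law $p^\beta$ has mean $m=\Lambda'$ and variance $v=\Lambda''$. We have $m(0)\le\mu\le\lambda$, and $m(\eta)>\lambda$ by the maximality of $\tau$. So $m(\beta^*)=\lambda$ for a unique $\beta^*\in[0,\eta]$. Also $\Lambda(0)=o(1)$. On $I=[-2\eta,\beta^*]$ we therefore have
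\begin{equation}\label{basic}
1\le m\le\lambda,\quad|\Lambda|\le3\lambda\eta,\quad p^\beta\ge\bar p/4,\quad v\ge s,\quad |v'|\le Lv,\quad v''\le L^2v .
\end{equation}
The fourth bound follows from $v=\frac12\sum_{i,j}(i-j)^2p^\beta_ip^\beta_j$. The last two hold because $v'$ and $v''$ are the third and fourth cumulants of a law on $[1,L]$. If $\beta\le\beta'$ in $I$, then $p^\beta\le e^{3\lambda\eta}p^{\beta'}$, so the same formula for $v$ gives
\begin{equation}\label{vmon}
v(\beta)\le2v(\beta').
\end{equation}
Write $Z^\beta_r$ for the $r$-fold convolution of $p^\beta$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{llt}
If $\varepsilon$ is a sufficiently small absolute constant, then for $\beta\in I$ and $T/5\le r\le5T$,
\[
\sup_jZ^\beta_r(j)\le\frac C{\sqrt{Tv(\beta)}},\qquad\text{and}\qquad
Z^\beta_r(j)\asymp\frac1{\sqrt{Tv(\beta)}}\ \text{ when }|j-rm(\beta)|\le3L .
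\]
\end{lemma}

\begin{lemma}\label{couple}
Let $\beta\in I$, $9T/10\le r\le5T$ and $|j-rm(\beta)|\le3L$. A sample of $r$ i.i.d.\ variables with law $p^\beta$, conditioned to have sum $j$, can be coupled with an unconditioned sample so that the expected number of disagreements is at most $C\lambda\sqrt{T/s}$.
\end{lemma}

\subsection{Conditioning on the large blocks}

Call a block \emph{large} if its size exceeds $L$. Let $c$ be the number of large blocks and $G$ their total size, and write $\gamma=(c,G)$. Let $W(\gamma)$ be the sum of $p_{j_1}\cdots p_{j_c}$ over $j_1,\ldots,j_c>L$ with sum $G$, where $W(0,0)=1$. For every $\beta$,
\begin{equation}\label{true}
\PP_{n,k}(\gamma)=\frac1{p^{*k}(n)}\binom kcW(\gamma)\,e^{(k-c)\Lambda(\beta)-(n-G)\beta}Z^\beta_{k-c}(n-G).
\end{equation}
We approximate this by a law which depends smoothly on real versions $(x,t)$ of $(n,k)$. Suppose that
\begin{equation}\label{near}
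T\le t\le4T,\qquad\mu t\le x\le\lambda t,\qquad|n-x|\le R,\qquad|k-t|\le R .
\end{equation}
Define $\delta>0$ by letting $\mu-2\delta$ be the mean of the law proportional to $(p_je^{-\eta j})_{j\ge1}$, and put
\[
\Gamma=\Gamma(x,t)=\{\gamma:\ W(\gamma)>0,\ x-G\ge(\mu-\delta)t\}.
\]
On $\Gamma$ we have $c\le\lambda t/L=O(\sqrt T)$. For $\gamma\in\Gamma$, let $\beta_\gamma$ minimise
\[
H_\gamma(\beta)=(t-c)\Lambda(\beta)-(x-G)\beta-\tfrac12\log v(\beta)
\]
over $[-\eta,\beta^*]$. By \eqref{basic},
\begin{equation}\label{convex}
H_\gamma''\ge(t-c)v-L^2/2\ge tv/2,
\end{equation}
so the minimiser is unique. It is not $-\eta$, because $m(-\eta)\le\mu-2\delta$ gives $H_\gamma'(-\eta)\le-\delta t+L/2<0$. If it is interior, then $H'_\gamma(\beta_\gamma)=0$. If it is $\beta^*$, then $H_\gamma'(\beta^*)\le0$, while $(t-c)\lambda-(x-G)\ge0$ because $x\le\lambda t$ and $G\ge\lambda c$. In both cases
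\begin{equation}\label{saddle}
\big|(t-c)m(\beta_\gamma)-(x-G)\big|\le L/2 .
\end{equation}
Let $Q=Q_{x,t}$ be the probability law on $\Gamma$ with
\[
Q(\gamma)\ \propto\ \binom tcW(\gamma)\,e^{H_\gamma(\beta_\gamma)}.
\]
We write $\Var_Q\beta$ for the variance of $\beta_\gamma$ under $Q$.

\begin{lemma}\label{reduce}
There is $\kappa>0$, not depending on $T$, such that under \eqref{near}
\begin{gather}
\PP_{n,k}\big(n-G\le(\mu-\delta/2)k\big)\le e^{-\kappa T},\qquad
\PP_{n,k}(\gamma)\asymp Q(\gamma)\quad(\gamma\in\Gamma),\label{compare}\\
\frac{D(n,k)^2}{k^2}\le C\lambda^2\Big(\frac1{st}+\Var_Q\beta\Big).\label{Dvar}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{saddle} and Lemma \ref{llt},
\begin{equation}\label{Zsad}
Z^{\beta_\gamma}_{k-c}(n-G)\asymp(Tv(\beta_\gamma))^{-1/2},\qquad\gamma\in\Gamma.
\end{equation}
The pair $(0,0)$ lies in $\Gamma$ and has probability at most $1$. So \eqref{true} and \eqref{Zsad} give $p^{*k}(n)\ge e^{-C\lambda\eta T}$. This argument applies with $\eta$ arbitrarily small. Hence $p^{*k}(n)\ge e^{-o(T)}$, uniformly under \eqref{near}.

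Choose $J'$ with $\sum_{j\le J'}jp_j>\mu-\delta/4$. Since $n-G\ge\sum_iX_i\mathbf 1_{\{X_i\le J'\}}$, Hoeffding's inequality for the unconditioned sample, followed by division by $p^{*k}(n)$, proves the first part of \eqref{compare}. In particular $\PP_{n,k}(\gamma\notin\Gamma)\le e^{-\kappa T}$.

On $\Gamma$ we have $\binom kc/\binom tc=1+o(1)$ and $|(k-t)\Lambda(\beta_\gamma)-(n-x)\beta_\gamma|\le1$. Take $\beta=\beta_\gamma$ in \eqref{true} and use \eqref{Zsad}. This shows that $\PP_{n,k}(\gamma)/Q(\gamma)$ is within an absolute factor of a quantity not depending on $\gamma$. Summing over $\Gamma$ gives the second part of \eqref{compare}.

For \eqref{Dvar}, put $\beta_0=\EE_Q\beta_\gamma$ and condition on the positions and sizes of the large blocks. Suppose $\gamma\in\Gamma$. The other $k-c$ sizes are i.i.d.\ with law $p^{\beta_\gamma}$, conditioned to have sum $n-G$. Couple them with an unconditioned sample by Lemma \ref{couple}, and put independent $p^{\beta_\gamma}$ variables in the $c$ remaining positions. Since $\frac12\sum_j|\partial_\beta p^\beta_j|\le m\le\lambda$ on $I$, each coordinate can then be converted independently to have law $p^{\beta_0}$, with probability at most $\lambda|\beta_\gamma-\beta_0|$ of being changed. If $\gamma\notin\Gamma$, use an independent $p^{\beta_0}$ sample.

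The resulting sequence is i.i.d.\ with law $p^{\beta_0}$ whatever the large blocks are, and hence also unconditionally. By \eqref{compare}, its expected number of disagreements with $(X_i)$ is at most
\[
\Delta=C\lambda\sqrt{T/s}+\lambda t/L+C\lambda k\sqrt{\Var_Q\beta}+ke^{-\kappa T}.
\]
The $X_i$ have a common law, which is therefore within $\Delta/k$ of $p^{\beta_0}$ in total variation. One more coordinatewise conversion gives $D(n,k)\le2\Delta$, and \eqref{Dvar} follows.
\end{proof}

We shall move $(x,t)$ along one of the lines $x=n$ or $x=\lambda t$. A dot denotes the derivative in $t$ with $\gamma$ fixed. The function $\beta_\gamma$ is continuous and piecewise smooth. Either it stays at $\beta^*$, or
\begin{equation}\label{betadot}
\dot\beta_\gamma=\frac{\dot x-m(\beta_\gamma)}{H_\gamma''(\beta_\gamma)}.
\end{equation}
In both cases the logarithmic derivative of the weight defining $Q(\gamma)$ is
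\begin{equation}\label{ydef}
y_\gamma=b_\gamma+\Lambda(\beta_\gamma)-\dot x\beta_\gamma,\qquad\text{where }\
b_\gamma=\sum_{0\le i<c}\frac1{t-i}\le\frac c{t-c},\quad 0\le-\dot b_\gamma\le\frac{2b_\gamma}t .
\end{equation}
Thus, for piecewise smooth functions $w_\gamma(t)$, and as long as $\Gamma$ does not change,
\begin{equation}\label{flow}
\frac{\mathrm d}{\mathrm dt}\EE_Qw=\Cov_Q(w,y)+\EE_Q\dot w .
\end{equation}
The set $\Gamma$ changes only at the $O(T)$ times when $x-(\mu-\delta)t$ is an integer. The pairs entering or leaving have $x-G=(\mu-\delta)t$, so by \eqref{compare} their total $Q$-probability is at most $Ce^{-\kappa T}$. The jumps of $Q$ therefore add up to $O(Te^{-\kappa T})$ in total variation.

\subsection{Proof of Theorem \ref{fixedn}}

Here $\mu=\nu$. Take $R=1$ and $x=n$, and let $t$ run over $[T,4T]\cap[n/\lambda,n/\nu]$. Then $y_\gamma=b_\gamma+\Lambda(\beta_\gamma)$ and $b_\gamma\le2\lambda/L$. By \eqref{basic}, \eqref{convex} and \eqref{betadot},
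\[
|y_\gamma|\le4\lambda\eta,\qquad \dot y_\gamma\ge-\frac{C\lambda^2}{st}.
\]
Since $\Lambda'\ge1$, using \eqref{flow} with $w=y$ gives
\[
\Var_Q\beta\le\Var_Q\Lambda(\beta)\le2\Var_Qy+\frac{8\lambda^2}{L^2}
\le2\frac{\mathrm d}{\mathrm dt}\EE_Qy+\frac{C\lambda^2}{st}.
\]
The jumps of $\EE_Qy$ add up to $o(1)$, and $\eta\le1/s$. So $\int\Var_Q\beta\rmd t\le C\lambda^2/s$ over this range of $t$. At most $C\lambda$ such ranges cover $[n/\lambda,n/\nu]$. For each integer $k$ in this interval, average \eqref{Dvar} over the $t$ in the interval with $|t-k|\le1/2$. Summing over $k$ gives the bound $C\lambda^5/s$. \qed

\subsection{Proof of Theorem \ref{ray}}

Take $x=\lambda t$, $n=\lfloor\lambda t\rfloor$ and $k=k_n$, with $R$ large enough for \eqref{near}. On $I$ put
\[
\psi(\beta)=\Lambda(\beta)-\lambda\beta,\qquad g(\beta)=-\psi'(\beta)=\lambda-m(\beta)=\int_\beta^{\beta^*}v(z)\rmd z .
\]
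Both functions are decreasing, and $0\le g\le\lambda$. If $z-h$ and $z+h$ lie in $I$, with $h\ge0$, then \eqref{vmon} gives $g(z-h)-g(z)\le2(g(z)-g(z+h))\le2g(z)$. That is,
\begin{equation}\label{mid}
g(z)\ge g(z-h)/3 .
\end{equation}

\medskip\noindent\emph{Step 1: a potential ordered in the same way as $y_\gamma$.}
On our line, \eqref{saddle} reads
\begin{equation}\label{saddle2}
\big|G-\lambda c-(t-c)g(\beta_\gamma)\big|\le L/2 .
\end{equation}
If $c\ge1$, then $G>cL$ implies $(t-c)g(\beta_\gamma)\ge cL/3>0$. If $c=0$, then $b_\gamma=0$. So in all cases
\begin{equation}\label{bsmall}
b_\gamma\le3g(\beta_\gamma)/L .
\end{equation}
Now $y_\gamma=b_\gamma+\psi(\beta_\gamma)$, and $\psi(\beta_\gamma-3/L)\ge\psi(\beta_\gamma)+3g(\beta_\gamma)/L$ by convexity. Hence there is a unique
\[
\zeta_\gamma\in[\beta_\gamma-3/L,\ \beta_\gamma]\quad\text{with}\quad\psi(\zeta_\gamma)=y_\gamma .
\]
Define
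\[
w_\gamma=g(\zeta_\gamma-1/L),\qquad U_T(t)=\EE_Qw .
\]
Both $w_\gamma$ and $y_\gamma$ are decreasing functions of $\zeta_\gamma$. The difference $w_\gamma-g(\beta_\gamma)$ is the integral of $v$ over an interval ending at $\beta_\gamma$, of length between $1/L$ and $4/L$. As $|v'|\le Lv$, we have $v\asymp v(\beta_\gamma)$ on this interval, and so
\begin{equation}\label{wsize}
w_\gamma\asymp g(\beta_\gamma)+v(\beta_\gamma)/L,\qquad s/L\le w_\gamma\le\lambda .
\end{equation}

\medskip\noindent\emph{Step 2: the differential inequality.} We claim that, wherever \eqref{flow} applies,
\begin{equation}\label{key}
\frac{\mathrm d}{\mathrm dt}\log U_T(t)\ \ge\ \frac s{72}\Var_Q\beta-\frac Ct .
\end{equation}

First consider $\dot w_\gamma$. By \eqref{convex} and \eqref{betadot}, $0\le\dot\beta_\gamma\le2g(\beta_\gamma)/(tv(\beta_\gamma))$. If $c=0$ then $\zeta_\gamma=\beta_\gamma$. If $c\ge1$ then $g(\zeta_\gamma)\ge g(\beta_\gamma)>0$, and differentiating $\psi(\zeta_\gamma)=y_\gamma$ gives
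\[
g(\zeta_\gamma)\dot\zeta_\gamma=-\dot b_\gamma+g(\beta_\gamma)\dot\beta_\gamma .
\]
In both cases, by \eqref{ydef} and \eqref{bsmall},
\[
0\le\dot\zeta_\gamma\le\frac6{tL}+\frac{2g(\beta_\gamma)}{tv(\beta_\gamma)}.
\]
Since $\dot w_\gamma=-v(\zeta_\gamma-1/L)\dot\zeta_\gamma$, it follows from \eqref{wsize} that
\begin{equation}\label{wdot}
\dot w_\gamma\ge-Cw_\gamma/t .
\end{equation}

Next consider the covariance. Take $\gamma,\gamma'\in\Gamma$ with $d=\zeta_{\gamma'}-\zeta_\gamma\ge0$. Then $w_\gamma-w_{\gamma'}\ge sd$. Applying \eqref{mid} at the midpoint of $[\zeta_\gamma,\zeta_{\gamma'}]$,
\[
y_\gamma-y_{\gamma'}=\int_{\zeta_\gamma}^{\zeta_{\gamma'}}g(z)\rmd z\ge\frac{d\,g(\zeta_\gamma)}6 .
\]
If $d\ge1/L$, then $\zeta_\gamma+1/L\in I$, and \eqref{mid} also gives $g(\zeta_\gamma)\ge w_\gamma/3$. So for any two pairs, now with $d=|\zeta_\gamma-\zeta_{\gamma'}|$,
\[
(w_\gamma-w_{\gamma'})(y_\gamma-y_{\gamma'})\ \ge\ \frac s{18}\max(w_\gamma,w_{\gamma'})\,\big(d^2-L^{-2}\big)_+
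\ \ge\ \frac s{18}\,w_\gamma\Big(\frac{(\beta_\gamma-\beta_{\gamma'})^2}2-\frac{10}{L^2}\Big).
\]
The last step uses $|\beta_\gamma-\beta_{\gamma'}|\le d+3/L$. Let $\gamma,\gamma'$ be independent with law $Q$. Given $\gamma$, the mean of $(\beta_\gamma-\beta_{\gamma'})^2$ is at least $\Var_Q\beta$. Therefore
\[
\Cov_Q(w,y)\ge\frac s{36}\,U_T(t)\Big(\frac12\Var_Q\beta-\frac{10}{L^2}\Big).
\]
As $s/L^2\le C/t$, this inequality, \eqref{wdot} and \eqref{flow} prove \eqref{key}.

By the bounds on $w_\gamma$ in \eqref{wsize}, the jumps of $\log U_T$ add up to $o(1)$. Integrating \eqref{key},
\begin{equation}\label{block}
\frac s{72}\int_T^{4T}\Var_Q\beta\rmd t\le C+\log\frac{U_T(4T)}{U_T(T)} .
\end{equation}

\medskip\noindent\emph{Step 3: changing the truncation level.}
To add \eqref{block} over $T$, we compare $U_T$ with a moment of $X_1$. Put $\chi_L(j)=|j-\lambda|\min(|j-\lambda|,L)$. We claim that
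\begin{equation}\label{intrinsic}
\EE_{n,k}\,\chi_L(X_1)\asymp L\,U_T(t).
\end{equation}
Condition on $\gamma\in\Gamma$ and write $\beta=\beta_\gamma$. A block which is not large has size $j\le L$ with probability
\[
p^\beta_j\,Z^\beta_{k-c-1}(n-G-j)\big/Z^\beta_{k-c}(n-G)\asymp p_j^\beta,
\]
by \eqref{saddle} and Lemma \ref{llt}. We have $\chi_L(j)=(j-\lambda)^2$ for $j\le L$, and $\chi_L(j)\asymp L(j-\lambda)$ for $j>L$. Hence
\[
\EE_{n,k}\Big(\sum_{i=1}^k\chi_L(X_i)\,\Big|\,\gamma\Big)\asymp k\big(v(\beta)+g(\beta)^2\big)+L(G-\lambda c)
\asymp k\big(v(\beta)+Lg(\beta)\big)\asymp kLw_\gamma .
\]
The second comparison uses \eqref{saddle2}, $L^2\le kv(\beta)$ and $g\le L$, and the third uses \eqref{wsize}. Now average with \eqref{compare}. The event $\gamma\notin\Gamma$ contributes $o(1)$ to $\EE_{n,k}\chi_L(X_1)$, whereas $LU_T\ge s$. This proves \eqref{intrinsic}.

The point $t=4T$ belongs to two consecutive ranges, with truncation levels $L$ and $2L$, and the pair $(n,k)$ is the same for both. Since $\chi_L\le\chi_{2L}$, \eqref{intrinsic} gives
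\[
U_T(4T)\le C\,U_{4T}(4T).
\]
Add \eqref{block} over $T=T_0,4T_0,\ldots,4^{i-1}T_0$, with $T_0$ large and fixed. The logarithms telescope up to an absolute constant for each range, and $U_T\le\lambda$. So
\begin{equation}\label{total}
\frac s{72}\int_{T_0}^{4^iT_0}\Var_Q\beta\rmd t\le Ci+\log\frac\lambda{U_{T_0}(T_0)} .
\end{equation}
Each $n$ corresponds to an interval of $t$ of length $1/\lambda$, and $n\sim\lambda k_n$. Thus \eqref{Dvar} and \eqref{total} give
\[
\sum_{n\le N}\frac{D(n,k_n)^2}{nk_n}\le O(1)+C\lambda^2\int_{T_0}^{N}\Big(\frac1{st}+\Var_Q\beta\Big)\rmd t
\le O(1)+\frac{C\lambda^2}s\log N .
\]
Dividing by $\log N$, and letting $N\to\infty$ and then $J\to\infty$, proves \eqref{rayb}. \qed

\subsection{Proofs of the corollaries}

\noindent{\bf Proof of Corollary \ref{clt}.}
A nonnegative sequence whose logarithmic means tend to $0$ itself tends to $0$ along a set of logarithmic density one, by Markov's inequality and a diagonal argument. So Theorem \ref{ray} gives (i). In the same way Theorem \ref{fixedn} gives sets $\mathcal K_n\subset[n/\lambda,n/\nu]$ on which (i) holds uniformly.

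Given (i), it suffices to prove (ii) and (iii) for the spectrum of $Y_1,\ldots,Y_k$, which has the same mean. By the law of large numbers quoted after \eqref{pdef}, the law of $Y_1$ tends to $p$ pointwise, and hence in total variation. (In the second setting, pass to subsequences on which $n/k$ converges; the law $p$ is the same for every limit.) Then (ii) is Lindeberg's theorem. The process in (iii) is a uniform empirical process evaluated at the points $\PP(Y_1\ge i)$. These converge uniformly to $\sum_{j\ge i}p_j$, so (iii) follows from Donsker's theorem. \qed

\medskip\noindent{\bf Proof of Corollary \ref{gw}.}
Take $q_j=a_{j-1}$, $\lambda=2$ and $k_n=\lceil n/2\rceil$. Then \eqref{A} holds, $\tau=1$, $p=q$ and $\sigma^2=\infty$. The set $\{k:2k-1\in\mathcal N\}$ has logarithmic density one. By the cycle lemma (\cite{Janson12}, Section 15), the depth-first list of outdegrees of $\calT_k$ can be realised as a cyclic shift of $(X_i-1)_{i\le k}$ under $\PP_{2k-1,k}$.

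In the list of a tree, the sum of the outdegrees minus one is nonnegative over a proper prefix and negative over a nonempty suffix. So two occurrences of lists of trees in a sequence are nested or disjoint. It follows that $F_k(S)$ is the number of cyclic occurrences of the list of $S$ in $(X_i-1)$. This number changes by at most $|S|$ when one coordinate changes, and $V_k(A)$ changes by at most $1$.

By Corollary \ref{clt}(i) we may therefore replace $X$ by $Y$, and apply the central limit theorem for bounded $m$-dependent arrays. Two distinct occurrences of the list of $S$ cannot overlap, which gives the stated variance. \qed

\subsection{Proof of Theorem \ref{sharp}}

We use two classical local limit theorems. Let $S_r$ be a sum of $r$ i.i.d.\ nonnegative integer variables with law $a$, span $1$, mean $\bar a$ and finite variance $\varsigma^2$. If the third moment is finite, then (\cite{Petrov}, Chapter VII, \S3), uniformly in $j$,
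\begin{equation}\label{edge}
\varsigma\sqrt r\,\PP(S_r=j)=\varphi(z)\Big(1+\frac{P_3(z)}{\sqrt r}\Big)+\frac{o(r^{-1/2})}{1+|z|^3},
\qquad z=\frac{j-r\bar a}{\varsigma\sqrt r}.
\end{equation}
Here $\varphi$ is the standard normal density and $P_3$ is a polynomial. If $a_0,a_1,a_2>0$, the bivariate local limit theorem gives the following. Conditionally on $S_r=r\bar a-z_r\sqrt r$, where $z_r\to z$, the number $V$ of zero summands satisfies
\begin{equation}\label{biv}
(V-ra_0)/\sqrt r\ \xrightarrow{\rm D}\ N\big(a_0\bar az/\varsigma^2,\ \rho^2\big),
\end{equation}
where $\rho^2\le1$ does not depend on $z$.

\medskip\noindent(a) The law of $\calT_k$ is defined for unnormalised weights $a_j$. It depends only on $a_0,\ldots,a_{k-1}$, and is unchanged by a tilt $a_j\mapsto Az^ja_j$. Let $\mathcal D$ be the compact family of laws on $\mathbb Z$ proportional to $e^{-(h-z)^2/(2t)}$, $h\in\mathbb Z$, with $z\in[0,1]$ and $t\in[1,2]$. We construct critical laws $a^{(i)}$ with finite support, starting from the uniform law $a^{(0)}$ on $\{0,1,2\}$ and $N_0=1$.

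Let $a=a^{(i-1)}$ have variance $\varsigma^2$. For parameters $B\ge2$, $h_0$ and $N$, put
\begin{gather*}
\theta=B^{-2},\qquad h_1=\lceil3^{1/\theta}h_0\rceil,\qquad \ell=\lfloor B\varsigma\sqrt N\rfloor,\\
f(h)=\frac{B^2h_0^\theta h^{2-\theta}}{2-\theta},\qquad \omega(h)=h_1^{-2}e^{f(h)}\mathbf 1_{\{1\le h\le h_1\}}.
\end{gather*}
Add to $a$ the weight $\omega(h)/N$ at each outdegree $h\ell$. In the resulting tree, the probability that $c$ vertices have these new outdegrees, with total $h\ell$, is proportional to
\[
\binom kcN^{-c}\omega^{*c}(h)\,a^{*(k-c)}(k-1-h\ell).
\]
This vanishes unless $c\le k/\ell$. Let $N\to\infty$ with $k/N\to t\in[1,2]$. By \eqref{edge} and dominated convergence, $(c,h)$ has a limit law proportional to
\begin{equation}\label{chlaw}
\frac{t^c}{c!}\,\omega^{*c}(h)\,e^{-B^2h^2/(2t)} .
\end{equation}
By \eqref{biv}, $\varsigma^2(V_k-ka_0)/(a_0\ell)$ converges in distribution to the sum of $h$ and an independent centered normal variable of variance at most $2\varsigma^2/(a_0B)^2$.

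Now let $h_0\to\infty$ in \eqref{chlaw} with $B$ fixed. With $\hat h=h_0t^{1/\theta}$,
\[
f(h)-\frac{B^2h^2}{2t}=\frac{\hat h^2}t\,\phi\Big(\frac h{\hat h}\Big),\qquad
\phi(z)=B^2\Big(\frac{z^{2-\theta}}{2-\theta}-\frac{z^2}2\Big).
\]
The function $\phi$ has its unique maximum at $1$, with $\phi(1)>0$ and $\phi''(1)=-1$, and it tends to $-\infty$ quadratically. So, uniformly in $t\in[1,2]$, the sum $\Sigma=\sum_{h\ge1}e^{f(h)-B^2h^2/(2t)}$ grows exponentially in $h_0^2$. Its normalised terms are within $o(1)$ in total variation of the law proportional to $e^{-(h-\hat h)^2/(2t)}$.

In \eqref{chlaw}, the term $c=0$ has mass $1$. The terms with $c=1$ have mass $(1+o(1))th_1^{-2}\Sigma$, since $\hat h\le(2/3)^{1/\theta}h_1$. As $f$ is superadditive, $\omega^{*c}(h)\le h_1^{-c-1}e^{f(h)}$, so the terms with $c\ge2$ have mass $O(h_1^{-3}\Sigma)$. Thus $c=1$ dominates, and the law of $h-\lfloor\hat h\rfloor$ approaches $\mathcal D$.

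Choose $B$, then $h_0$, then $N=N_i>N_{i-1}$ so large that, for every $k\in[N_i,2N_i]$, an affine image of $V_k$ has law within L\'evy distance $1/i$ of $\mathcal D$. Require also that $\ell$ exceeds $2N_{i-1}$ and the support of $a$. Let $a^{(i)}$ be the critical law obtained by tilting the new weights. The added weights have first moment $O(N^{-1/2})$, so the tilting parameter is at most $1$ and tends to $1$ as $N\to\infty$. We may therefore also require
\[
\sum_j(j+1)\big|a^{(i)}_j-a^{(i-1)}_j\big|\le10^{-i}.
\]

The laws $a^{(i)}$ converge to a critical law charging $0$, $1$ and $2$. Later stages do not affect the law of $\calT_k$ for $k\le2N_i$. So every sequence $k\to\infty$ in $\bigcup_i[N_i,2N_i]$ has a subsequence along which an affine image of $V_k$ converges to a nondegenerate lattice law. Convergence of types excludes a normal limit. The variance of the offspring law must be infinite, since otherwise \eqref{biv} with $z=0$ would give one.

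\medskip\noindent(b) Let $a_0,a_1,a_2>0$, let $a_{h^2}=Ah^{-8}$ for $h\ge2$, and let all other $a_j$ vanish. Choose the constants so that $\bar a<1$. The third moment is finite. Put $\hat h=\sqrt{(1-\bar a)(k-1)}$, and call a summand big if it exceeds $\epsilon k$, where $\epsilon>0$ is small and fixed.

By Bennett's inequality, the probability that $S_k=k-1$ with no big summand is $O(k^{-4})$ if $\epsilon$ is small enough. The expected number of pairs of big summands is $O(k^{-5})$. Up to these errors, the event $S_k=k-1$ splits according to the value $h^2$ of its one big summand, with masses
\[
k\,a_{h^2}\,\PP(S_{k-1}=k-1-h^2),\qquad h^2>\epsilon k .
\]
Here $S_{k-1}$ falls short of its mean by $h^2-\hat h^2$, and $|h^2-\hat h^2|\ge\hat h|h-\hat h|$. By \eqref{edge}, these masses are $O\big(k^{-7/2}(1+|h-\hat h|)^{-3}\big)$. For bounded $h-\hat h$ they are asymptotic to a positive constant times
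\[
k^{-7/2}\exp\big(-2(1-\bar a)(h-\hat h)^2/\varsigma^2\big).
\]
So along any subsequence on which the fractional part of $\hat h$ converges, $h-\hat h$ has a nondegenerate lattice limit. Apply \eqref{biv} with $z=2\sqrt{1-\bar a}\,(h-\hat h)$. Along this subsequence $(V_k-ka_0)/\sqrt k$ converges to the convolution of a normal law with a nondegenerate lattice law. By Cram\'er's decomposition theorem this is not normal, and convergence of types completes the proof. \qed

\section{Appendix: Proofs of Lemmas}

In this section $\beta\in I$ is fixed, and we write $m$, $v$, $Z_r$ for $m(\beta)$, $v(\beta)$, $Z_r^\beta$. Let $\xi,\xi'$ be independent with law $p^\beta$.

\medskip\noindent{\bf Proof of Lemma \ref{llt}.}
Let $\phi$ be the characteristic function of $\xi-m$, and put
\[
d(\theta)^2=1-|\phi(\theta)|^2=\EE\big(1-\cos\theta(\xi-\xi')\big),\qquad\text{so that}\quad|\phi|\le e^{-d^2/2}.
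\]
We use $1-\cos z\ge z^2/3$ for $|z|\le1$, and $p^\beta\ge\bar p/4$. These give
\begin{equation}\label{dlow}
d(\theta)^2\ge\tfrac23v\theta^2\quad(|\theta|\le1/L),\qquad
d(\theta)^2\ge\tfrac23s\theta^2\quad(|\theta|\le1/J).
\end{equation}
We estimate the Fourier inversion integral for $Z_r(j)$ over three ranges.

For $1/J\le|\theta|\le\pi$, $d$ is bounded below by a positive constant depending only on $\bar p$, because $\bar p$ has span $1$. As $v\le L^2$, this range contributes $o((rv)^{-1/2})$.

For $1/L\le|\theta|\le1/J$, the second bound in \eqref{dlow} is not enough alone, since $v$ may be much larger than $s$. We use a subadditivity argument in the style of Hal\'asz \cite{Halasz}. The function $d(\theta)=\sqrt2\,\|\sin(\theta(\xi-\xi')/2)\|_2$ is even and subadditive. Let $\theta_l$ minimise it on $[l/L,(l+1)/L]$. For $\theta$ in this interval, $2d(\theta)\ge d(\theta-\theta_l)$, so $d(\theta)^2\ge v(\theta-\theta_l)^2/6$. If also $\theta\le1/J$, then
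\[
|\phi(\theta)|^r\le e^{-rsl^2/(6L^2)}\,e^{-rv(\theta-\theta_l)^2/24}.
\]
Hence this range contributes at most $C(rv)^{-1/2}\sum_{l\ge1}e^{-l^2/(30\varepsilon^2)}\le C\varepsilon(rv)^{-1/2}$.

For $|\theta|\le1/L$, Taylor's formula gives $|\phi(\theta)-e^{-v\theta^2/2}|\le Lv|\theta|^3$, and both terms have modulus at most $e^{-v\theta^2/3}$. Therefore
\[
\int_{|\theta|\le1/L}\big|\phi(\theta)^r-e^{-rv\theta^2/2}\big|\rmd\theta
\le\int_{\mathbb R}rLv|\theta|^3e^{-(r-1)v\theta^2/3}\rmd\theta\le\frac{CL}{rv}\le\frac{C\varepsilon}{\sqrt{rv}} .
\]
The integral of $e^{-rv\theta^2/2}$ over $|\theta|>1/L$ obeys the same bound. Altogether,
\[
\sup_j\Big|\sqrt{2\pi rv}\,Z_r(j)-e^{-(j-rm)^2/(2rv)}\Big|\le C\varepsilon+o(1).
\]
If $|j-rm|\le3L$, then $(j-rm)^2/(2rv)\le23\varepsilon^2$. Both assertions follow when $\varepsilon$ is small. \qed

\medskip\noindent{\bf Proof of Lemma \ref{couple}.}
Write $\nabla Z(i)=Z(i)-Z(i-1)$. Applying \eqref{edge} to $\bar p$ gives $\|\nabla\bar p^{*l}\|_1\le(sl)^{-1/2}$ for large $l$. Since $p^\beta\ge\bar p/4$, a sum with law $Z_l$ contains a Binomial$(l,1/4)$ number of independent summands with law $\bar p$. Convolution with a probability law does not increase the $\ell^1$ norm. So $\|\nabla Z_l\|_1\le C(sl)^{-1/2}$ for all $l$ beyond a threshold depending only on $\bar p$, and for large $T$,
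\begin{equation}\label{grad}
\sum_{l=0}^r\|\nabla Z_l\|_1\le C\sqrt{T/s}.
\end{equation}

Construct the two samples one coordinate at a time, as in Marton's coupling \cite{Marton}. If the first $i-1$ conditioned variables have sum $u$, the next one equals $l$ with probability
\[
p^\beta_l\,Z_{r-i}(j-u-l)/Z_{r-i+1}(j-u).
\]
Given the past of both samples, couple this law maximally with $p^\beta$. The second sample is then i.i.d. The value $u$ has probability $Z_{i-1}(u)Z_{r-i+1}(j-u)/Z_r(j)$, and $Z_{r-i+1}(j-u)=\EE Z_{r-i}(j-u-\xi')$. So the probability of a disagreement at coordinate $i$ is at most
\[
\frac1{2Z_r(j)}\sum_uZ_{i-1}(u)\,\EE\big|Z_{r-i}(j-u-\xi)-Z_{r-i}(j-u-\xi')\big|
\le\frac\lambda{Z_r(j)}\,\big\|Z_{i-1}*|\nabla Z_{r-i}|\big\|_\infty ,
\]
where we used $\EE|\xi-\xi'|\le2\lambda$.

Put $h=\lfloor r/4\rfloor\ge T/5$. The last norm is at most $\|Z_h\|_\infty\|\nabla Z_{r-i}\|_1$ if $i>h$, and at most $\|Z_h\|_\infty\|\nabla Z_{r-i-h}\|_1$ if $i\le h$. By Lemma \ref{llt}, $\|Z_h\|_\infty\le CZ_r(j)$. Summing over $i$ and using \eqref{grad} completes the proof. \qed

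\end{document}
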